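\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\Ux}{\mathbb{U}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm{f}}}
\newcommand{\Vf}{V_{\mathrm{f}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A short stability proof for data-driven MPC\\ with terminal conditions and small proportional errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Schimperna, Bold, K\"ohler, Worthmann and Magni on Model Predictive Control (MPC) with a Lipschitz surrogate model. The setting comprises compact constraint sets, constraint tightening, a quadratic stage cost, and stabilizing terminal conditions given by the squared norm of a Lipschitz map. If the model error obeys sufficiently small uniform and proportional bounds, then the controller stays feasible and stabilizes the plant exponentially from every feasible initial state. We derive both conclusions from one explicit scalar inequality, by applying the same estimate to the square roots of the terminal cost and of the total cost. The proof is self-contained and needs no continuity of the optimal value function.
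\end{abstract}

\section{Introduction}

\noindent When Model Predictive Control (MPC) predicts with a model learned from data, the classical stability theory~\cite{Mayne00,Rawlings17} describes the model rather than the plant. A uniform bound on the model error typically yields convergence to a neighborhood of the origin. Convergence to the origin itself can be obtained from a \emph{proportional} bound, that is, one which scales linearly with the state and the input. Such bounds are available for certain kernel-based Koopman models~\cite{Schimperna25a}.

Several MPC schemes have been analyzed under errors of this type. Schemes without terminal conditions are treated in~\cite{Schimperna25a,Moldenhauer26}, assuming cost controllability and a long enough horizon. With terminal conditions, \cite{Worthmann24} obtains practical stability, \cite{Kuntz26} covers parametric mismatch without state constraints, and~\cite{Shang25} covers linear Koopman predictors. A tube controller based on contraction metrics is designed in~\cite{Higuchi26}. Our subject is Theorem~1 of Schimperna, Bold, K\"ohler, Worthmann and Magni~\cite{Source}. It allows nonlinear surrogates, state constraints and any fixed horizon, and it applies on the whole feasible set. The only earlier proof of this statement that we know is the one in~\cite{Source}, which estimates the change of the cost term by term and handles the terminal constraint by a separate level-set argument.

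In this note, we prove the theorem under the same assumptions by using one estimate twice. Along the surrogate, the square roots of the terminal cost and of the total cost shrink by a common factor $\rho<1$. A model error of size $e$ raises either of them by at most $Ke$. Hence, if $\delta$ measures the relative size of the error, the condition $\rho+K\delta<1$ gives recursive feasibility when applied to the terminal cost, and exponential stability when applied to the total cost.

The tools are known. The shifted input sequence and the comparison of the optimal value with the terminal cost are standard~\cite{Mayne00,Rawlings17}. The constraint tightening, and the idea of absorbing the error in the gap between two terminal level sets, come from Lim\'on, \'Alamo and Camacho~\cite{Limon02}. Roots of the optimal value function serve as Lyapunov functions in~\cite{Zanelli21}, where their Lipschitz continuity is assumed, and in~\cite{Liao20} for linear systems. Closest in technique is the work of Schiller, Buscherm\"ohle and M\"uller on output-feedback MPC~\cite[Lemmas~6, 8 and~10]{Schiller26}. They prove that the square root of the value function is Lipschitz near the origin and deduce a perturbed contraction there. Our contribution is to arrange these tools so that a single argument covers the terminal constraint and stability on the whole feasible set. We only compare the costs of one input sequence at two initial states, so neither a regularity lemma for the value function nor a separate argument for reaching a neighborhood of the origin is needed.

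Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} contains the theorem, its proof and a comparison with the original argument. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|x\|_M^2:=x^\top Mx$, and $[a:b]:=\mathbb{Z}\cap[a,b]$. The closed ball of radius $s$ about the origin is $\mathcal{B}_s$, and $A\ominus B:=\{x: x+B\subseteq A\}$. Positive definite matrices are taken to be symmetric, and $0^0:=1$.

\section{Setting and surrogate-based MPC}\label{sec:setup}

\noindent We adopt the setting of~\cite{Source}. The plant is
\begin{equation*}
  x^+=f(x,u),\qquad x\in\Sx,\quad u\in\Ux,
\end{equation*}
where $\Sx\subset\R^n$ and $\Ux\subset\R^m$ are compact convex neighborhoods of the origin. The map $f:\Sx\times\Ux\to\R^n$ is continuous, locally Lipschitz in $x$, and satisfies $f(0,0)=0$. The controller knows only a surrogate $f^\varepsilon$, taken from a family indexed by an accuracy parameter $\varepsilon\in(0,\bar\varepsilon]$.

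\begin{assumption}[Surrogate]\label{ass:model}
There are $\bar L\ge0$ and numbers $c_x^\varepsilon,c_u^\varepsilon,\eta^\varepsilon\ge0$, the latter three tending to zero as $\varepsilon\searrow0$, such that
\begin{align}
  \|f(x,u)-f^\varepsilon(x,u)\|&\le\min\{c_x^\varepsilon\|x\|+c_u^\varepsilon\|u\|,\eta^\varepsilon\},\label{eq:error}\\
  \|f^\varepsilon(x,u)-f^\varepsilon(y,u)\|&\le\bar L\|x-y\|\label{eq:lip}
\end{align}
for all $x,y\in\Sx$, $u\in\Ux$ and $\varepsilon\in(0,\bar\varepsilon]$.
\end{assumption}

Fix a horizon $N\ge1$ and a stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q$ and $R$ positive definite. The tightened state constraints are
\begin{equation*}
  \Sx_i^\varepsilon:=\Sx\ominus\mathcal{B}_{\bar c(i)\eta^\varepsilon},\qquad \bar c(i):=\sum_{j=0}^{i-1}\bar L^j,
\end{equation*}
so that $\Sx=\Sx_0^\varepsilon\supseteq\Sx_1^\varepsilon\supseteq\dots\supseteq\Sx_N^\varepsilon$. The terminal cost $\Vf^\varepsilon$ and the terminal set $\Xf^\varepsilon$ are specified in Assumption~\ref{ass:terminal} below.

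\begin{definition}[Admissibility]
A sequence $\mathbf{u}=(u_0,\dots,u_{N-1})\in\Ux^N$ is \emph{admissible} for $x_0\in\Sx$ if the predictions $x_{i+1}=f^\varepsilon(x_i,u_i)$ satisfy $x_i\in\Sx_i^\varepsilon$ for $i\in[1:N-1]$ and $x_N\in\Xf^\varepsilon$. These sequences form the set $\mathcal{U}_N^\varepsilon(x_0)$. A state $x_0\in\Sx$ is \emph{feasible} if $\mathcal{U}_N^\varepsilon(x_0)\neq\emptyset$.
\end{definition}

The total cost and the optimal value are
\begin{align*}
  J_N^\varepsilon(x_0,\mathbf{u})&:=\sum_{i=0}^{N-1}\ell(x_i,u_i)+\Vf^\varepsilon(x_N),\\
  V_N^\varepsilon(x_0)&:=\min_{\mathbf{u}\in\mathcal{U}_N^\varepsilon(x_0)}J_N^\varepsilon(x_0,\mathbf{u}).
\end{align*}
As in~\cite{Source}, the minimum is assumed to be attained at feasible states. At time $k$, the controller picks any minimizer for $x_0=x(k)$ and applies its first entry $u_0$ to the plant. This defines the closed loop $x(k+1)=f(x(k),u_0)$.

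\begin{assumption}[Terminal conditions]\label{ass:terminal}
There are a positive definite matrix $P$ and constants $L_\Phi,c>0$ such that the following holds for each $\varepsilon\in(0,\bar\varepsilon]$. We have $\Vf^\varepsilon(x)=\|\Phi^\varepsilon(x)\|_P^2$ for an $L_\Phi$-Lipschitz map $\Phi^\varepsilon:\Sx\to\R^M$ with $\Phi^\varepsilon(0)=0$, and
\begin{equation*}
  \Xf^\varepsilon=\{x\in\Sx:\Vf^\varepsilon(x)\le c\}\subseteq\Sx_N^\varepsilon .
\end{equation*}
Furthermore, some feedback $\mu^\varepsilon:\Xf^\varepsilon\to\Ux$ with $\mu^\varepsilon(0)=0$ satisfies, for all $x\in\Xf^\varepsilon$,
\begin{equation}\label{eq:clf}
  \Vf^\varepsilon\big(f^\varepsilon(x,\mu^\varepsilon(x))\big)\le\Vf^\varepsilon(x)-\ell(x,\mu^\varepsilon(x)).
\end{equation}
\end{assumption}

Inequality~\eqref{eq:clf} presupposes that $f^\varepsilon(x,\mu^\varepsilon(x))$ lies in the domain of $\Vf^\varepsilon$, and it then places this point in $\Xf^\varepsilon$. Following the convention of~\cite{Source}, parameters without the superscript do not depend on $\varepsilon$. We return to this point after the proof.

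\section{Recursive feasibility \& exponential stability}\label{sec:main}

\noindent Let $q$ and $r$ be the smallest eigenvalues of $Q$ and $R$, and put $\bar\ell:=\max_{\Sx\times\Ux}\ell$ and $L_V:=\|P\|^{1/2}L_\Phi$. We use the constants
\begin{gather*}
  \gamma:=\Big(1+\frac{N\bar\ell}{c}\Big)\Big(1+\frac{L_V^2}{q}\Big),\qquad
  \rho:=\sqrt{1-1/\gamma}<1,\\
  K:=\Big(\|Q\|\sum_{i=0}^{N-1}\bar L^{2i}+L_V^2\bar L^{2N}\Big)^{1/2},
\end{gather*}
none of which depends on $\varepsilon$. The model error is measured by
\begin{equation*}
  \delta^\varepsilon:=\max\Big\{\frac{\eta^\varepsilon}{\sqrt c},\ \frac{c_x^\varepsilon}{\sqrt q}+\frac{c_u^\varepsilon}{\sqrt r}\Big\}.
\end{equation*}
Since $\delta^\varepsilon\to0$, condition~\eqref{eq:theta} below holds for all sufficiently small $\varepsilon$. The following statement therefore contains~\cite[Theorem~1]{Source}.

\begin{theorem}\label{thm:main}
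Suppose that Assumptions~\ref{ass:model} and~\ref{ass:terminal} hold and that
\begin{equation}\label{eq:theta}
  \theta^\varepsilon:=\rho+K\delta^\varepsilon<1 .
\end{equation}
If $x(0)$ is feasible, then for every $k\ge0$ the closed-loop state $x(k)$ is feasible and
\begin{equation}\label{eq:exp}
  \|x(k)\|_Q\le\sqrt\gamma\,(\theta^\varepsilon)^k\,\|x(0)\|_Q .
\end{equation}
The feasible states form a neighborhood of the origin. Thus the origin is exponentially, and hence asymptotically, stable.
\end{theorem}

\begin{proof}
We drop the superscript $\varepsilon$, except in $f^\varepsilon$.

\smallskip
\noindent\textbf{A common decay rate.}
The function $\sqrt{\Vf}=\|\Phi(\cdot)\|_P$ is $L_V$-Lipschitz on $\Sx$ and vanishes at $0$. So $\Vf(x)\le(L_V^2/q)\|x\|_Q^2$, and $\Xf$ is a neighborhood of the origin. Every $x\in\Xf$ is feasible, because $N$ steps of the feedback $\mu$ keep the predictions in $\Xf\subseteq\Sx_N$. Summing~\eqref{eq:clf} along these steps gives $V_N(x)\le\Vf(x)$. Any other feasible $x$ has $\Vf(x)>c$, so $V_N(x)\le N\bar\ell+c\le(1+N\bar\ell/c)\Vf(x)$. Hence both $V=\Vf$ and $V=V_N$ satisfy
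\begin{equation}\label{eq:rate}
  V(x)\le\gamma\|x\|_Q^2,\quad\text{so}\quad V(x)-\ell(x,u)\le\rho^2V(x),
\end{equation}
for all feasible $x$ and all $u\in\Ux$.

\smallskip
\noindent\textbf{Recursive feasibility.}
Let $x_0$ be feasible, with minimizer $(u_0,\dots,u_{N-1})$ and predictions $x_1,\dots,x_N$. Append $u_N:=\mu(x_N)$ and $x_{N+1}:=f^\varepsilon(x_N,u_N)$, and set $\mathbf{u}^+:=(u_1,\dots,u_N)$. By~\eqref{eq:clf} and~\eqref{eq:rate},
\begin{align}
  \Vf(x_{N+1})&\le\Vf(x_N)-\ell(x_N,u_N)\le\rho^2c,\label{eq:nom1}\\
  J_N(x_1,\mathbf{u}^+)&\le V_N(x_0)-\ell(x_0,u_0)\le\rho^2V_N(x_0).\label{eq:nom2}
\end{align}
The plant moves to $y_0:=f(x_0,u_0)$ instead of $x_1$. By~\eqref{eq:error} and $\ell(x_0,u_0)\le V_N(x_0)$, the error $e:=\|y_0-x_1\|$ satisfies
\begin{equation}\label{eq:e}
  e\le\eta\le\delta\sqrt c\qquad\text{and}\qquad e\le\delta\sqrt{V_N(x_0)}.
\end{equation}
The predictions $y_{i+1}:=f^\varepsilon(y_i,u_{i+1})$ from $y_0$ obey
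\begin{equation}\label{eq:tube}
  \|y_i-x_{i+1}\|\le\bar L^ie,\qquad i\in[0:N].
\end{equation}
Indeed, this holds for $i=0$. If it holds for some $i<N$, then $x_{i+1}\in\Sx_{i+1}$ and $\bar c(i+1)=\bar c(i)+\bar L^i$ give $y_i\in\Sx_i\subseteq\Sx$, so~\eqref{eq:lip} applies and yields the bound for $i+1$. In particular, $y_0,\dots,y_{N-1}$ meet their state constraints.

By~\eqref{eq:nom1}, \eqref{eq:e} and $L_V\bar L^N\le K$, every $z\in\Sx$ with $\|z-x_{N+1}\|\le\bar L^Ne$ satisfies
\begin{equation}\label{eq:key1}
  \sqrt{\Vf(z)}\le\rho\sqrt c+Ke\le\theta\sqrt c,
\end{equation}
and so lies in $\Xf$. This applies to $z=y_N$ once we know that $y_N\in\Sx$. Otherwise, $\eta\ge e>0$, and the segment from $x_{N+1}$ to $y_N$ contains a point $z\in\partial\Sx$. By~\eqref{eq:key1}, this boundary point lies in $\Xf\subseteq\Sx\ominus\mathcal{B}_\eta$, which is impossible. Thus $y_N\in\Xf$, and $\mathbf{u}^+$ is admissible for $y_0$.

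\smallskip
\noindent\textbf{Exponential stability.}
The number $\sqrt{J_N(y_0,\mathbf{u}^+)}$ is the Euclidean norm of the stacked vector
\begin{equation*}
  \Big(\big(Q^{1/2}y_i,\ R^{1/2}u_{i+1}\big)_{i=0}^{N-1},\ P^{1/2}\Phi(y_N)\Big).
\end{equation*}
Replacing each $y_i$ by $x_{i+1}$ moves this vector by at most $Ke$, by~\eqref{eq:tube}, and turns its norm into $\sqrt{J_N(x_1,\mathbf{u}^+)}$. The triangle inequality, \eqref{eq:nom2} and~\eqref{eq:e} now give
\begin{equation}\label{eq:key2}
\begin{split}
  \sqrt{V_N(y_0)}&\le\sqrt{J_N(y_0,\mathbf{u}^+)}\\
  &\le\rho\sqrt{V_N(x_0)}+Ke\le\theta\sqrt{V_N(x_0)}.
\end{split}
\end{equation}
By induction, every $x(k)$ is feasible and $V_N(x(k))\le\theta^{2k}V_N(x(0))$. Since $\|x\|_Q^2\le V_N(x)\le\gamma\|x\|_Q^2$ at feasible states, \eqref{eq:exp} follows.
\end{proof}

The estimates~\eqref{eq:key1} and~\eqref{eq:key2} are the same computation, carried out at the levels $c$ and $V_N(x_0)$. The first uses the uniform error bound and the second the proportional one. The candidate $\mathbf{u}^+$ and the bound~\eqref{eq:tube} are shared with~\cite{Source,Limon02,Worthmann24}, and $K$ is a scalar version of the constant in~\cite[Remark~7]{Schiller26}. Three parts of the proof in~\cite{Source} are no longer needed.
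\begin{enumerate}
\item There, each cost difference is expanded into a cross term and a square. The cross terms require bounds on all predicted states and on $\Phi^\varepsilon(x_{N+1})$ in terms of $\|x_0\|$, and the results are recombined by Young's inequality. Here, the triangle inequality in~\eqref{eq:key2} replaces these steps.
\item There, the terminal constraint is verified through an implicitly defined inner level set, a minimum of the decrease outside that set, and a case distinction. This produces a second smallness requirement on $\varepsilon$. Here, \eqref{eq:key1} reuses the constants of the stability estimate.
\item There, the quadratic upper bound on $V_N^\varepsilon$ is extended to the feasible set with reference to~\cite[Prop.~2.38]{Rawlings17}. Here, the level $c$ gives the extension in one line, with a constant that is visibly independent of $\varepsilon$.
\end{enumerate}

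The proof does not use convexity of $\Sx$ and $\Ux$, and the plant enters only through~\eqref{eq:error}. Moreover, only one surrogate is involved. Condition~\eqref{eq:theta} therefore remains sufficient if $P$, $L_\Phi$, $\bar L$ and $c$ are chosen anew for each $\varepsilon$, as in a design by linearization. It still holds for all small $\varepsilon$ provided that $\|P\|$, $L_\Phi$, $\bar L$ and $1/c$ stay bounded.

\section{Example}\label{sec:example}

\noindent The following example evaluates~\eqref{eq:theta} and shows that the terminal conditions cannot be allowed to depend on $\varepsilon$ arbitrarily. It plays no role in the proof. Write $x=(\xi_1,\xi_2)$, and let $\Sx=[-1,1]^2$, $\Ux=[-1,1]$, $N=1$, $Q=I$, $R=1$ and
\begin{equation*}
  f(x,u)=(\xi_2,\,u),\qquad f^\varepsilon(x,u)=(\xi_2,\,u-\varepsilon\xi_1)
\end{equation*}
for $\varepsilon\in(0,1/2]$. Assumption~\ref{ass:model} holds with $c_x^\varepsilon=\eta^\varepsilon=\varepsilon$, $c_u^\varepsilon=0$ and $\bar L=1$. Take $\Phi^\varepsilon(x)=x$, $\Vf^\varepsilon(x)=2\xi_1^2+3\xi_2^2$ and $\mu^\varepsilon(x)=\varepsilon\xi_1$. In one step the terminal cost drops by $2\xi_1^2+\xi_2^2\ge\ell(x,\mu^\varepsilon(x))$. For $0<c\le1/2$, we also have $\Xf^\varepsilon\subseteq[-1/2,1/2]^2\subseteq\Sx_1^\varepsilon$, so Assumption~\ref{ass:terminal} holds.

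For $c=1/2$, we obtain $\gamma=28$, $K=2$ and $\delta^\varepsilon=\sqrt2\,\varepsilon$. Thus $\theta^\varepsilon=\sqrt{27/28}+2\sqrt2\,\varepsilon$, and Theorem~\ref{thm:main} applies for all $\varepsilon\le0.006$.

Now let the level shrink as $c=\varepsilon^2/2$. At $x(0)=(1,0)$, an input $u$ is admissible exactly when $|u-\varepsilon|\le\varepsilon/\sqrt6$. The plant then moves to $(0,u)$ with $u>\varepsilon/2$. Every prediction from there has terminal cost at least $2u^2>c$. Feasibility is therefore lost after one step, however small $\varepsilon$ is.

\section{Conclusion}\label{sec:conclusion}

\noindent Under the assumptions of~\cite{Source}, the inequality $\rho+K\delta^\varepsilon<1$ yields both recursive feasibility and exponential stability on the whole feasible set. Its constants were chosen to keep the proof short. The resulting threshold is conservative and deteriorates as the horizon grows, and we do not claim that it is larger than the one implicit in~\cite{Source}.

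\end{document}
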